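# The Price of Avoiding Bloat in Genetic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The no-bloat theorem of Amil, Bredeche, Gagné, Gelly, Schoenauer and Teytaud shows that Genetic Programming (GP) can be universally consistent and also free of code bloat, the latter provided that some program of finite complexity is exactly optimal. This paper removes that hypothesis and determines what the absence of bloat costs. For nested families of programs with VC-dimension bounds $V_1\le V_2\le\cdots$, we give a consistent rule whose output is strictly more accurate than every simpler program. This holds for every distribution, almost surely from some sample size on. With $s$ test cases, the error of the rule exceeds the best error at level $k$ by
$$O\left(\frac{\sqrt{V_1}+\dots+\sqrt{V_k}+\sqrt{\log\log s}}{\sqrt s}\right).$$
For arithmetic programs, no algorithm that avoids bloat can improve either the sum or the iterated logarithm. Avoiding bloat therefore changes the exponent of the minimax rate. Tolerating any fixed percentage of superfluous complexity restores the usual rate, and the intermediate rates are determined as well.

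**Key words:** Statistical learning theory; Code bloat; Model selection; Minimax rates.

## 1 Introduction

A user of GP wants a program that generalizes well and is no larger than its accuracy requires. The first demand is formalized by Universal Consistency (UC): for every distribution, the error converges to the Bayes error $L^*$. The second is the absence of code bloat.

Amil et al. [1, Theorem 3.1] reconcile the two. They minimize the empirical error plus a penalty $R(s)R'(P)$, where $R'$ measures complexity, over a search space of VC-dimension $o(\log s)$. If an optimal program $P^*$ exists, the complexity of the output is asymptotically at most $R'(P^*)$. The almost sure version is proved for $R(s)$ exceeding $s^{-1/2}$ by a power of $s$. The authors identify the existence of $P^*$ as the strongest limitation of their theorem. Our purpose is to remove it at the least possible cost in accuracy.

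The rest of this section reviews earlier work and describes the results. Section 2 sets up the tools. Section 3 proves the new no-bloat theorem, and Section 4 proves matching lower bounds. Section 5 contains two extensions and Section 6 concludes. The classical results we use are stated in Appendix A.

### 1.1 Code Bloat and Model Selection

Three lines of work are close to ours.

- *Learning theory for GP* includes [1] and its precursor [11]. Recent generalization bounds for expression trees [15] control the error in terms of size. They do not show that the selected size is needed.
- *Comparison methods* go back to Lepski [14]. Koltchinskii [13] uses them on nested classes to obtain noise-adaptive rates. With high probability, his selected level does not exceed the first optimal level, when there is one. Arlot and Bartlett [3] obtain noise-adaptive oracle inequalities without assuming an optimal level. Their conclusions concern the error only.
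- *Order estimation* seeks the smallest correct model. Gassiat and van Handel [10] show that likelihood penalties of order $\log\log s$ are minimal, with no prior bound on the order. Yang [19] shows that identifying the order conflicts with minimax estimation. For two nested exponential families, van der Pas and Grünwald [16] reduce the conflict to a factor $\log\log s$.

In these works, minimality of the selected model is defined by reference to an optimal finite level. We know of no earlier determination of the cost of minimality when no such level need exist.

### 1.2 Lean and Bloated Programs

In [1], bloat is *structural* when accuracy requires growth, and *functional* when programs grow although a small optimal program exists. A problem with structural bloat can still produce programs far larger than their accuracy justifies.

We therefore call a program *lean* if its generalization error is strictly below the best generalization error of all simpler programs. We call it *bloated* if some simpler program generalizes strictly better. These notions make sense for every distribution. If $P^*$ exists, a lean program is no more complex than $P^*$, so leanness implies the absence of functional bloat. We also allow a *tolerance*, which specifies how much simpler a competitor must be in order to count.

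### 1.3 Results Overview

Leanness alone is not hard to obtain: any penalty whose increments exceed twice the uniform deviation of the empirical error provides it. The difficulty is to find its least cost.

Theorem 3.1 gives a consistent rule that is eventually lean for every distribution and any prescribed tolerance. It needs no size limit fixed in advance and allows inexact optimization. It identifies the optimal level whenever one exists. Its error bound has the form of structural risk minimization, with $\sqrt{V_k}$ replaced by a sum $\Pi(k)$ over lower levels. The iterated logarithm is paid once, rather than once per term of the sum.

Theorem 4.4 shows that the sum is necessary for programs of the kind studied in [1]. It applies to every algorithm whose probability of bloat merely tends to zero on each fixed distribution. Corollary 4.5 derives the minimax rates. If programs of level $k$ approach $L^*$ within $k^{-\beta}$, then:

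- the rate is $s^{-\beta/(2\beta+2)}$ when bloat is allowed;
- it is $s^{-\beta/(2\beta+4)}$ when bloat is forbidden;
- it is $s^{-\beta/(2\beta+4-2\theta)}$ when about $k^\theta$ superfluous levels are tolerated, for $0\le\theta\le1$.

Section 5 shows that leanness is compatible with fast rates under low noise. It also shows that the finite VC-dimension of the levels cannot simply be dropped.

## 2 First Steps Towards Lean Programs

Test cases are drawn independently from a distribution $\mu$ on $\mathcal X\times\{0,1\}$. We write $L(P)=\Pr(P(x)\ne y)$, and $\hat L_s(P)$ for the error rate on the first $s$ test cases. Singletons, and the suprema and selections used below, are assumed measurable.

**Definition 2.1 (Hierarchy).** *A hierarchy is a sequence $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of non-empty sets of measurable maps $\mathcal X\to\{0,1\}$, with union $\mathcal F$. The complexity of $P\in\mathcal F$ is $|P|=\min\{k:P\in\mathcal F_k\}$. Put*
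$$L_k=\inf_{P\in\mathcal F_k}L(P),\qquad L_\infty=\inf_kL_k,\qquad \mathcal F_0=\emptyset,\qquad L_0=+\infty .$$
*Except in Proposition 5.2, we are given finite non-decreasing bounds $V_k\ge\max(1,VCdim(\mathcal F_k))$ with $\Delta=\sum_ke^{-V_k}\le1$.*

The choice $V_k=VCdim(\mathcal F_k)+2\log(k+1)$ always meets these conditions. If $L_\infty=L^*$ for all distributions, convergence to $L_\infty$ is UC.

**Definition 2.2 (Tolerance and its price).** *A tolerance is a non-decreasing map $\phi:\{1,2,\dots\}\to\{0,1,\dots\}$ with $\phi(k)<k$. A program $P$ is $\phi$-lean if $L(P)<L_{\phi(|P|)}$, and $\phi$-bloated if $L(P)>L_{\phi(|P|)}$. The price of $\phi$ is defined by*
$$\Pi(0)=0,\qquad \Pi(k)=\sqrt{V_k}+\Pi(\phi(k)).$$

By induction, $\Pi$ is non-decreasing. Two cases are of particular interest.

- The *strict* tolerance $\phi(k)=k-1$ gives the notions of Section 1.2. Its price is $\Pi(k)=\sum_{j\le k}\sqrt{V_j}$.
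- For $\eta>0$, let $\phi(k)$ be the largest $j$ with $(1+\eta)^2V_j\le V_k$, or $0$ if there is none. Summing a geometric series gives $\Pi(k)\le(1+1/\eta)\sqrt{V_k}$.

For each level $k$, the search procedure supplies a candidate $P_{s,k}\in\mathcal F_k$. We require only that its empirical error $\ell_{s,k}=\hat L_s(P_{s,k})$ be within $\sqrt{V_k/s}$ of the minimum over $\mathcal F_k$. Define
$$Z_{s,k}=s\sup_{P\in\mathcal F_k}|\hat L_s(P)-L(P)|,\qquad \xi_{s,k}=\frac{Z_{s,k}}s+\sqrt{\frac{V_k}s}.$$
Then $\xi_{s,k}$ is non-decreasing in $k$, and
$$|\ell_{s,k}-L_k|\le\xi_{s,k},\qquad|\ell_{s,k}-L(P_{s,k})|\le\xi_{s,k}.\tag{1}$$
With $C_0$ the absolute constant of Theorem A.1, set
$$\kappa=16C_0+17,\qquad b_s=\sqrt{2\log(3+\log_2s)},\qquad\tau_{s,k}=\frac{\kappa\Pi(k)+b_s}{\sqrt s}.$$

**Lemma 2.3 (Deviations across sample sizes).** *Let $W_s=\sup_k(\xi_{s,k}-\tau_{s,k})_+$, and let $G_s$ be the event $\{W_s=0\}$.*

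1. *With probability at least $1-\Delta$, all the $G_s$ hold. Almost surely, all but finitely many hold.*
2. *For any fixed $n$ and $k$, with probability at least $1-e^{-V_k}$, we have $\xi_{s,k}\le\kappa\sqrt{V_k/s}$ for all $s\in[n,256n]$.*
3. *$EW_s\le1/\sqrt s$.*

**Interpretation.** Controlling all sample sizes costs the term $b_s$. Controlling one window of bounded ratio does not.

**Proof.** For fixed $k$, the sequence $(Z_{s,k})_s$ is a supremum of absolute values of martingales, hence a submartingale. Apply Doob's inequality to $e^{\lambda Z_{s,k}}$, use Theorem A.1 and optimize over $\lambda>0$. For every $u>0$ this gives
$$\Pr\Big(\max_{s\le n}Z_{s,k}>C_0\sqrt{nV_k}+\sqrt{nu/2}\Big)\le e^{-u}.\tag{2}$$

For part 1, use (2) for all $k\ge1$ and $m\ge0$, with $n=2^m$ and $u=V_k+2\log(m+2)$. The failure probabilities sum to at most $\Delta$. In particular, almost surely only finitely many pairs $(k,m)$ fail. Given $s$, take $m=\lceil\log_2s\rceil$. If no pair with this $m$ fails, then for every $k$,
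$$\sqrt s\,\xi_{s,k}\le C_0\sqrt{2V_k}+\sqrt{V_k+b_s^2}+\sqrt{V_k}\le\kappa\Pi(k)+b_s .$$

Part 2 follows from (2) with $256n$ in place of $n$ and $u=V_k$.

For part 3, take $n=s$ and $u=V_k+2st^2$, and sum over $k$. This gives $\Pr(W_s>t)\le e^{-2st^2}$, whose integral over $t>0$ is at most $1/\sqrt s$. ■

## 3 No Bloat for Every Distribution

The rule has two stages. The first is a comparison method in the sense of [13, 14], used here only to produce a size limit. The second applies a parsimony pressure below that limit.

1. **Size limit.** Let $\bar k_s$ be the least $k$ such that $\ell_{s,k}\le\ell_{s,j}+3\tau_{s,j}$ for all $j>k$.
2. **Parsimony.** Let $\hat k_s$ minimize $\ell_{s,k}+3\kappa\Pi(k)/\sqrt s$ over $1\le k\le\bar k_s$. Output $\hat P_s=P_{s,\hat k_s}$.

Since $\tau_{s,j}\to\infty$ as $j\to\infty$, the limit exists and only finitely many levels need to be searched.

**Theorem 3.1 (No-bloat theorem without an optimal program).** *For every hierarchy, every tolerance $\phi$ and every distribution, the following hold.*

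1. ***Almost sure no-bloat.** Almost surely, $\hat P_s$ is $\phi$-lean for all large $s$.*
2. ***Convergence rate.** Almost surely, for all large $s$,*
$$L(\hat P_s)\le\min_{k\ge1}\Big(L_k+7\,\frac{\kappa\Pi(k)+b_s}{\sqrt s}\Big).\tag{3}$$
*In particular $L(\hat P_s)\to L_\infty$ almost surely. For every $s$, the expectation $EL(\hat P_s)$ satisfies the same bound with $8$ in place of $7$.*
3. ***Non-asymptotic no-bloat.** With probability at least $1-2\Delta$, simultaneously for all $s\ge1$, the program $\hat P_s$ is $\phi$-lean and satisfies (3).*
4. ***Exact complexity.** If $k^*=\min\{k:L_k=L_\infty\}$ exists, then almost surely $|\hat P_s|=k^*$ for all large $s$, whatever the tolerance.*

**Interpretation.** With the strict tolerance, the output may keep growing, but no simpler program matches its generalization error. With the second tolerance of Section 2, the remainder is $O(\sqrt{(V_k+\log\log s)/s})$ and the optimal complexity is still identified exactly. This also removes the power of $s$ lost in [1].

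**Remark.** Adding $\log(2/\delta)$ to every $V_k$ makes the probability in part 3 at least $1-\delta$.

**Proof.** We begin with the rate. Since $b_s$ does not depend on $k$, the level $\hat k_s$ also minimizes $\ell_{s,k}+3\tau_{s,k}$ over $k\le\bar k_s$. For $j>\bar k_s$, the definition of the limit gives $\ell_{s,\bar k_s}+3\tau_{s,\bar k_s}\le\ell_{s,j}+6\tau_{s,j}$. Hence, for every $j$,
$$\ell_{s,\hat k_s}+3\tau_{s,\hat k_s}\le\ell_{s,j}+6\tau_{s,j}.$$
By (1), it follows that $L(\hat P_s)\le L_j+7\tau_{s,j}+2W_s$. Thus (3) holds on $G_s$. Also $2EW_s\le2/\sqrt s\le\tau_{s,j}$. With Lemma 2.3, this proves part 2.

For leanness, we show that each level can cause a failure only in one window of sample sizes. Define the *critical size* of a level $i\ge1$ by
$$s_i=\min\{s:\ L_j+\tau_{s,j}<L_i\text{ for some }j\},$$
with $s_i=\infty$ if the set is empty. This number depends on $\mu$ but not on the sample.

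*Before the window.* Suppose that $G_s$ holds and $\bar k_s>i$. Then $\ell_{s,i}>\ell_{s,j}+3\tau_{s,j}$ for some $j>i$, so (1) gives $L_i>L_j+\tau_{s,j}$. Therefore
$$\text{on }G_s,\qquad\bar k_s>i\ \Longrightarrow\ s\ge s_i.\tag{4}$$

*After the window.* Let $s=as_i$ with $a\ge256$. We have
$$3+\log_2s\le(3+\log_2s_i)\big(1+\tfrac13\log_2a\big).$$
Taking logarithms and using $\log3>1$, we obtain
$$b_s^2/b_{s_i}^2\le1+\tfrac13\log_2a\le a/49 .$$
So $7\tau_{s,j}\le\tau_{s_i,j}$ for every $j$. Apply (3) with a level $j$ that witnesses the definition of $s_i$. This gives
$$\text{on }G_s,\qquad s\ge256s_i\ \Longrightarrow\ L(\hat P_s)<L_i.\tag{5}$$

*Inside the window.* Consider a level $k$ such that $i=\phi(k)\ge1$ and $s_i<\infty$. Let $H_k$ be the event of Lemma 2.3(2) for this $k$ and $n=s_i$. Suppose that $H_k$ holds, that $s\in[s_i,256s_i]$, and that $\hat k_s=k$. Level $i$ took part in the second stage, and $\Pi(k)-\Pi(i)=\sqrt{V_k}$. Hence $\ell_{s,k}\le\ell_{s,i}-3\kappa\sqrt{V_k/s}$, and (1) gives
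$$L(\hat P_s)\le L_i+2\xi_{s,k}-3\kappa\sqrt{V_k/s}<L_i.\tag{6}$$

Now fix $s$ such that $G_s$ holds, and put $k=\hat k_s$ and $i=\phi(k)$. Since $|\hat P_s|\le k$, the inequality $L(\hat P_s)<L_i$ implies leanness. It is trivial if $i=0$. Otherwise $\bar k_s\ge k>i$, so $s\ge s_i$ by (4). By (5) and (6), leanness can then fail only if $H_k$ fails and $s\le256s_i$.

We have $\sum_k\Pr(H_k\text{ fails})\le\Delta$, which together with Lemma 2.3(1) proves part 3. By the Borel–Cantelli lemma, almost surely only finitely many $H_k$ fail. Each of them affects finitely many $s$, which proves part 1.

Finally, if $k^*$ exists then $s_{k^*}=\infty$. By (4), $|\hat P_s|\le k^*$ on $G_s$. Consistency gives $L(\hat P_s)<L_{k^*-1}$ for large $s$, so that $|\hat P_s|\ge k^*$. This proves part 4. ■

## 4 The Price Cannot Be Reduced

In this section, an *algorithm* is any sequence of measurable rules, possibly randomized, that map samples to elements of $\mathcal F$. Its output is again denoted by $\hat P_s$. It *avoids $\phi$-bloat* on a set $\mathcal D$ of distributions if
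$$\Pr(\hat P_s\text{ is }\phi\text{-bloated})\to0\quad\text{for each fixed }\mu\in\mathcal D .$$
This is weaker than the conclusion of Theorem 3.1, and it requires no uniformity in $\mu$.

### 4.1 Ladders in Spaces of Programs

**Definition 4.1 (Ladders).** *A hierarchy has ladders if there are a countably infinite set $\mathcal X_0\subset\mathcal X$ and a constant $c_0>0$ with the following property. For every finite $E\subset\mathcal X_0$ and all sufficiently large $K$, there are disjoint finite sets $A,B\subset\mathcal X_0\setminus E$ and a labelling $g:B\to\{0,1\}$, with $|A|\ge c_0V_K$ and $|B|\le2K$, such that for every integer $k\in[K/2,K]$:*

- *(L1) every $P\in\mathcal F_k$ disagrees with $g$ on at least $K-k$ points of $B$;*
- *(L2) every labelling of $E\cup A$ is realized by some $P\in\mathcal F_k$ that disagrees with $g$ on exactly $K-k$ points of $B$.*

Each additional level thus corrects one point of $B$, while all these levels can fit an arbitrary table on $A$.

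We verify this property for programs as in [1, Definition 2.1], with one real input $x$ and no exponentials. One variable is initialized with $x$, some with real constants, and the others with $0$. A line performs one of $+,-,\times,/$, or jumps on a comparison of two variables, or outputs $0$ or $1$. Division by zero returns zero.

Let $\mathcal G_k$ be the set of functions computed with at most $k$ constants, at most $Mk$ lines, at most $Mk$ variables, and at most $Mk$ executed lines on every input. Here $M$ is a sufficiently large absolute constant. In the notation of [1], this is $F(Mk,Mk,0,k,Mk)$. It contains the step functions with $k$ jumps, so $L_\infty=L^*$ for every distribution.

**Lemma 4.2 (Arithmetic programs have ladders).** *The hierarchy $(\mathcal G_k)$ admits the bounds $V_k=Ck^2$ for a constant $C$, and has ladders for these bounds.*

**Interpretation.** One real constant can locate only one generic threshold, but it can store a row of a table at the same time. Storing a table in the digits of constants is a classical device, see [12].

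**Proof.** Call *skeleton* the text of a program whose $k$ constants are left unspecified. Stop each run after $Mk$ lines, with default output $0$. There are $e^{O(k\log(2k))}$ skeletons. By Theorem A.3, each defines a class of VC-dimension at most some $d=O(k^2)$. If $\mathcal G_k$ shatters $n\ge d$ points, Sauer's lemma gives $2^n\le e^{O(k\log(2k))}(en/d)^d$. Hence $n=O(k^2)$.

Let $\mathcal X_0$ be the set of positive rationals. Given $E$, take a positive integer $T$ larger than all its elements. Put $H=\lceil K/2\rceil$ and $T'=T+H^2$, and define
$$A=\{T+(i-1)H+j:\ 1\le i\le H,\ 0\le j<H\},\qquad I_i=(T'+i-1,\,T'+i)\quad(1\le i\le K).$$
Then $|A|\ge V_K/(4C)$.

*Construction of $B$ and proof of (L1).* Fix $k<K$ and a skeleton for $\mathcal G_k$. For constants $c\in\mathbb R^k$, let $S_c\subset\mathbb R$ be the set of inputs with output $1$. The set $\{(c,x):x\in S_c\}$ is semialgebraic. Hence so is
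$$\{(c,z)\in\mathbb R^k\times\mathbb R^{k+1}:\ z_1,\dots,z_{k+1}\in\partial S_c\}.$$
Its fibres over $c$ are finite, so its dimension is at most $k$. By Theorem A.4, the closure of its projection on $\mathbb R^{k+1}$ is Lebesgue null.

As $k<K$ and the skeleton vary, we obtain finitely many closed null sets. Choose $w\in\prod_iI_i$ such that, for each $k$, no $k+1$ distinct coordinates of $w$ form a point of any of the corresponding sets. The same is then true throughout a box $\prod_i[u_i,v_i]\subset\prod_iI_i$ with rational $u_i<w_i<v_i$. Set
$$B=\{u_i,v_i:\ i\le K\},\qquad g(u_i)=0,\qquad g(v_i)=1 .$$
A program that agrees with $g$ at both $u_i$ and $v_i$ has a boundary point in $[u_i,v_i]$. For a program of $\mathcal G_k$, this can happen for at most $k$ indices $i$. This proves (L1), the case $k=K$ being trivial.

*Proof of (L2).* Let $H\le k\le K$, and fix a labelling of $E\cup A$. For $i\le H$, let $N_i\in[0,2^H)$ be the integer whose binary digits are the labels of row $i$ of $A$. For $H<i\le k$, let $N_i=0$. Use the $k$ constants $c_i=N_i+\{w_i\}$, where $\{w_i\}$ is the fractional part of $w_i$. The program does the following.

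- It outputs $0$ if $x\le0$. Otherwise it computes $1=x/x$, from which it builds the rational numbers it needs.
- If $x<T$, it compares $x$ with the points of $E$ and outputs the required label, or $0$ if $x\notin E$.
- If $x\ge T'+k$, it outputs $0$.
- Otherwise it finds the index $i$ of the row or interval containing $x$, and loads $c_i$. Successive comparisons with $2^{H-1},\dots,1$, with the corresponding subtractions, reveal the digits of $N_i$ and leave $\{w_i\}$.
- On $A$ it outputs the appropriate digit. On $I_i$ it outputs $1$ exactly when $x-(T'+i-1)>\{w_i\}$.

This can be written with forward jumps only. It takes $O(K)$ lines, plus a number depending only on $E$. For large $K$ the program therefore belongs to $\mathcal G_k$. Its errors on $B$ are exactly $v_{k+1},\dots,v_K$. ■

### 4.2 A Lower Bound for All Algorithms

We first make the pointwise hypothesis locally uniform. Category arguments of this kind are familiar in the theory of consistent testing [6]. We write $\|\mu-\mu'\|=\sup_S|\mu(S)-\mu'(S)|$.

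**Lemma 4.3 (Local uniformity).** *Let $\mathcal D$ be a non-empty set of distributions, closed for $\|\cdot\|$, on which an algorithm avoids $\phi$-bloat. There are $\mu_0\in\mathcal D$, $r\in(0,1]$ and $s_0$ such that $\Pr(\hat P_s\text{ is }\phi\text{-bloated})\le1/6$ for all $s\ge s_0$ and all $\mu\in\mathcal D$ with $\|\mu-\mu_0\|<r$.*

**Proof.** Denote this probability by $q_s(\mu)$. If $\|\mu'-\mu\|\le\epsilon$, each error $L(P)$ and each $L_k$ with $k\ge1$ changes by at most $\epsilon$. The law of the sample changes by at most $s\epsilon$. Hence, computing the right side under $\mu$,
$$q_s(\mu')\ge\Pr\big(L(\hat P_s)>L_{\phi(|\hat P_s|)}+2\epsilon\big)-s\epsilon .$$
The right side tends to $q_s(\mu)$ as $\epsilon\to0$, so $q_s$ is lower semicontinuous. The sets $\{\mu\in\mathcal D:\sup_{s\ge n}q_s(\mu)\le1/6\}$, for $n\ge1$, are therefore closed. They cover the complete metric space $\mathcal D$. By Baire's theorem, one of them contains a ball. ■

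For $\beta\ge0$, let $\mathcal D_\beta$ be the set of distributions such that $L_k-L^*\le k^{-\beta}$ for all $k\ge1$. In particular, $\mathcal D_0$ contains all distributions. Put $D_K=\max_{k\le K}(k-\phi(k))$.

**Theorem 4.4 (Price of avoiding bloat).** *Consider a hierarchy with ladders and an algorithm that avoids $\phi$-bloat on $\mathcal D_\beta$. There are $c>0$, $K_0$ and $s_0$ such that the following holds for all $K\ge K_0$ and $s\ge s_0$. For some finitely supported $\mu\in\mathcal D_\beta$ that has an optimal program in $\mathcal F_K$, with probability at least $1/6$,*
$$L(\hat P_s)-L^*\ge c\,\min\Big\{K^{-\beta},\ \frac K{D_K}\sqrt{\frac{V_K}s}\Big\}.$$
*For the strict tolerance and $\beta=0$, the right side is at least $c\min\{1,\Pi(K)/\sqrt s\}$.*

**Interpretation.** Empirical risk minimization in $\mathcal F_K$ would have excess error $O(\sqrt{V_K/s})$. Forbidding bloat multiplies this by $K$. The constants may depend on the algorithm, but not on $K$ or $s$.

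**Proof.** The distributions of $\mathcal D_\beta$ that are concentrated on $\mathcal X_0\times\{0,1\}$ form a closed set, because $L_k$ and $L^*$ are Lipschitz functions of $\mu$. This set contains the distributions with fair labels, so it is non-empty. Apply Lemma 4.3 to it, and put $p=r/3$.

Choose a finite $E\subset\mathcal X_0$ with $\mu_0(x\in E)\ge1-p$, and a point $x_0\in\mathcal X_0\setminus E$. Let $\nu$ be $1-p$ times the restriction of $\mu_0$ to $\{x\in E\}$. Its mass lies in $[1-2p,1-p]$. So every distribution $\mu\ge\nu$ satisfies $\|\mu-\mu_0\|\le2p<r$.

For all $K$ beyond some $K_0\ge2$, Definition 4.1 applied to $E\cup\{x_0\}$ provides $A$, $B$ and $g$. Write $D=D_K\in[1,K]$, fix $s\ge s_0$, and set
$$\varepsilon=\min\Big\{\frac{K^{-\beta}}2,\ \frac K{4D}\sqrt{\frac{|A|}s}\Big\},\qquad h=\frac{\varepsilon D}K,\qquad\gamma=\frac{p\varepsilon}{32K}=\frac{ph}{32D}.$$
For $\sigma\in\{0,1\}^A$, define $\mu_\sigma$ by adding to $\nu$:

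- mass $p/(2|A|)$ at each $a\in A$, with label $\sigma(a)$ with probability $(1+h)/2$;
- mass $\gamma$ at each point of $B$, with the label given by $g$;
- the remaining mass at $x_0$, with a fair label.

The remaining mass is non-negative because $2K\gamma\le p/2$. Under $\mu_\sigma$, every program satisfies
$$L(P)-L^*=e(P)+\frac{ph}2\rho(P)+\gamma N(P).\tag{7}$$
Here $e(P)\ge0$ is the contribution of $E$, $\rho(P)$ is the fraction of $A$ on which $P\ne\sigma$, and $N(P)$ is the number of points of $B$ on which $P\ne g$. By (L2), $\mathcal F_K$ contains an optimal program, and
$$L_k\le L^*+(K-k)\gamma\qquad(K/2\le k\le K).\tag{8}$$

*The distributions lie in the ball.* The term $e(P)$ is at most $1-p$ times the excess error of $P$ under $\mu_0$. The other two terms of (7) sum to at most $p\varepsilon\le pK^{-\beta}$. For $k<K$ we thus have
$$L_k-L^*\le(1-p)k^{-\beta}+pK^{-\beta}\le k^{-\beta},$$
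and for $k\ge K$ we have $L_k=L^*$. So $\mu_\sigma\in\mathcal D_\beta$, and the probability of bloat under $\mu_\sigma$ is at most $1/6$.

*The table cannot be learned.* This step is Assouad's argument, see [17]. We have $h\le1/2$ and $sh^2\le|A|/16$. If two tables differ only at $a$, the Kullback–Leibler divergence between the two laws of the sample is
$$\frac{sp}{2|A|}\,h\log\frac{1+h}{1-h}\le\frac{2sh^2}{|A|}\le\frac18 .$$
By Theorem A.5, their distance is at most $1/4$. For uniformly random $\sigma$, it follows that $\Pr(\hat P_s(a)\ne\sigma(a))\ge3/8$ for each $a$. So $E\rho(\hat P_s)\ge3/8$. Since $\rho\le1$, this gives $\Pr(\rho(\hat P_s)>1/16)\ge1/3$.

Consequently, for some $\sigma$, with probability at least $1/6$ the output has $\rho>1/16$ and is not bloated.

*Such an output is inaccurate.* Suppose that $\rho(P)>1/16$ and that $P$ is not bloated. We claim that $L(P)-L^*\ge K\gamma/4$. The middle term of (7) exceeds $D\gamma$, which proves the claim if $D\ge K/4$.

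Assume $D<K/4$, and put $k=\min(|P|,K)$. Suppose that $k\ge3K/4$. Then $N(P)\ge K-k$, by (L1) if $|P|\le K$ and trivially otherwise. Also $\phi(|P|)\ge\phi(k)\ge k-D\ge K/2$. By (7) and (8),
$$L(P)>L^*+(K-k+D)\gamma\ge L_{k-D}\ge L_{\phi(|P|)},$$
so $P$ is bloated, a contradiction.

Therefore $|P|<3K/4$. Applying (L1) at the level $\max(|P|,\lceil K/2\rceil)\le3K/4$ gives $N(P)\ge K/4$, which proves the claim.

Finally, $K\gamma/4=p\varepsilon/128$ and $|A|\ge c_0V_K$, which gives the stated bound. For the strict tolerance, $D_K=1$ and $\Pi(K)\le K\sqrt{V_K}$. ■

**Corollary 4.5 (Minimax rates without bloat).** *Consider the programs $(\mathcal G_k)$. Fix $\beta>0$, $\theta\in[0,1]$ and $\eta\in(0,1]$, and put*
$$\phi(k)=k-\lceil\eta k^\theta\rceil,\qquad r_s=s^{-\beta/(2\beta+4-2\theta)}.$$
*The rule of Section 3 satisfies $\sup_{\mathcal D_\beta}(EL(\hat P_s)-L^*)=O(r_s)$. Every algorithm that avoids $\phi$-bloat on $\mathcal D_\beta$ satisfies*
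$$\liminf_{s\to\infty}\ r_s^{-1}\sup_{\mathcal D_\beta}\big(EL(\hat P_s)-L^*\big)>0 .$$
*Moreover, for every such algorithm and every positive sequence $a_s=o(r_s)$, there is one fixed distribution in $\mathcal D_\beta$ for which $EL(\hat P_s)-L^*$ is not $o(a_s)$.*

**Interpretation.** The case $\theta=0$ is the strict tolerance. The case $\theta=\eta=1$ imposes no constraint. Any fixed relative tolerance, however small, gives the unconstrained exponent.

**Proof.** The map $\phi$ is a tolerance, because $\lceil\eta k^\theta\rceil$ lies in $[1,k]$ and has increments at most $1$. For $k\le K$,
$$\sqrt{V_k}=\sqrt C\,k\le\sqrt C\,\eta^{-1}K^{1-\theta}\,(k-\phi(k)).$$
Summing along $K,\phi(K),\phi(\phi(K)),\dots$ gives $\Pi(K)\le\sqrt C\eta^{-1}K^{2-\theta}$. Since $D_K=\lceil\eta K^\theta\rceil$, the quantity $K\sqrt{V_K}/D_K$ is also of order $K^{2-\theta}$. The first two claims follow from Theorems 3.1 and 4.4 with $K=\lceil s^{1/(2\beta+4-2\theta)}\rceil$.

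Suppose that the last claim fails. Then $q_s(\mu)+(EL(\hat P_s)-L^*)/a_s$ is lower semicontinuous and tends to $0$ pointwise on $\mathcal D_\beta$. The proof of Lemma 4.3 applies to this function. It gives a ball on which, for all large $s$, the probability of bloat is at most $1/6$ and the expected excess error is at most $a_s$. The proof of Theorem 4.4 finds in that ball a distribution with expected excess error at least a constant times $r_s$, a contradiction. ■

### 4.3 The Iterated Logarithm

The remaining term of (3) is also necessary. The argument is of a classical type, going back to Farrell [9], and is included for completeness.

**Proposition 4.6 (Price of the almost sure guarantee).** *Let $g\in\mathcal F$, and let $S$ be a finite set on which no element of $\mathcal F_1$ coincides with $g$. Consider an algorithm whose output is almost surely in $\mathcal F_1$ for all large $s$ whenever $\mathcal F_1$ contains an optimal program. For infinitely many $s$, there is a distribution for which $g$ is optimal and*
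$$EL(\hat P_s)-L^*\ge\frac1{10|S|}\sqrt{\frac{\log\log s}s}.$$

**Proof.** Under $\Pr_h$, let $x$ be uniform on $S$, and let $y=g(x)$ with probability $(1+h)/2$. The divergence of one test case from its law under $\Pr_0$ is at most $h^2$. Put
$$n_j=2^{j^2},\qquad h_j^2=\frac{\log j}{2n_j},\qquad U_j=\{\hat P_{n_j}\notin\mathcal F_1\}.$$
Suppose that $\Pr_{h_j}(U_j)\ge3/4$ for all large $j$. Every program is optimal under $\Pr_0$, so $\Pr_0(\bigcup_{j\ge J}U_j)\le1/8$ for some $J$.

Let $U_j'=U_j\setminus\bigcup_{J\le i<j}U_i$. The removed event involves only $n_{j-1}$ test cases, and $n_{j-1}h_j^2\to0$. By the first inequality of Theorem A.5, $\Pr_{h_j}(U_j')\ge1/2$ for large $j$. The second inequality then gives $\Pr_0(U_j')\ge1/(4j)$. This is impossible, since the $U_j'$ are disjoint.

So for infinitely many $j$, the output lies in $\mathcal F_1$ with $\Pr_{h_j}$-probability above $1/4$. Its expected excess error is then at least $h_j/(4|S|)$. Finally, $h_j\sim\frac12\sqrt{\log\log n_j/n_j}$. ■

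## 5 Extensions

### 5.1 Fast Rates under Low Noise

Let $f^*$ be a Bayes classifier. Consider the usual margin condition, with $\alpha\in[0,1]$ and $\Gamma\ge1$:
$$\Pr(P(x)\ne f^*(x))\le\Gamma^2(L(P)-L^*)^\alpha\qquad\text{for all }P\in\mathcal F.\tag{9}$$
With the convention $0^0=1$, it always holds for $\alpha=0$.

**Theorem 5.1 (Noise-adaptive no-bloat theorem).** *Assume that $V_k\le\Lambda V_{\phi(k)+1}$ for all $k$ and some $\Lambda\ge1$. For the strict tolerance, $\Lambda=1$. There is an algorithm, not depending on $\alpha$ or $\Gamma$, with the following property. For every distribution, almost surely for all large $s$, its output is $\phi$-lean and, whenever (9) holds,*
$$(L(\hat P_s)-L^*)^{1-\alpha/2}\le\min_{K\ge1}\Big\{(L_K-L^*)^{1-\alpha/2}+540\,\Gamma\,\Pi(K)\sqrt{\frac{\Lambda\log(2s)}s}\Big\}.$$

**Interpretation.** The estimation term is of order $(\Pi(K)^2\log s/s)^{1/(2-\alpha)}$. This is the familiar fast rate [3, 13], with $\Pi(K)^2$ in place of $V_K$.

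**Proof.** Put $\omega_k=6\sqrt{V_k\log(2s)/s}$. Let $\hat\mu$ be the empirical distribution, and define
$$S_{PQ}=\{(x,y):P(x)\ne y=Q(x)\},\qquad w_k(P,Q)=2\omega_k\Big(\sqrt{\hat\mu(S_{PQ})}+\sqrt{\hat\mu(S_{QP})}+\omega_k\Big).$$
Let $P_k$ minimize $\hat L_s$ on $\mathcal F_k$. Call $k$ *certified* if
$$\hat L_s(Q)>\hat L_s(P_k)+2w_k(P_k,Q)\quad\text{for all }Q\in\mathcal F_{\phi(k)}.$$
Level $1$ is certified. Large levels are not, since $\omega_k\to\infty$ and the hypothesis forces $\phi(k)\to\infty$. The algorithm outputs $P_{\hat k}$, where $\hat k$ is the largest certified level.

The sets $S_{PQ}$ with $P,Q\in\mathcal F_k$ have at most $(2s+1)^{2V_k}$ traces on $2s$ points. Apply Theorem A.2 with $\delta=e^{-V_k}s^{-2}$, and then the Borel–Cantelli lemma. Almost surely, for large $s$, all $k$ and all these sets, $|\sqrt{\hat\mu(S_{PQ})}-\sqrt{\mu(S_{PQ})}|\le\omega_k$. Since $L(P)-L(Q)=\mu(S_{PQ})-\mu(S_{QP})$, it follows that
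$$|(L-\hat L_s)(P)-(L-\hat L_s)(Q)|\le w_k(P,Q)\le2\omega_k\Big(\sqrt{2\Pr(P(x)\ne Q(x))}+3\omega_k\Big).\tag{10}$$
A certified level thus satisfies $L(P_k)\le L_{\phi(k)}-2\omega_k^2$. This proves leanness.

Write $\Psi(P)=(L(P)-L^*)^{1-\alpha/2}$ and $\Psi_k=\inf_{\mathcal F_k}\Psi$. We claim that for $P,Q\in\mathcal F_k$,
$$\hat L_s(Q)\le\hat L_s(P)+2w_k(P,Q)\ \Longrightarrow\ \Psi(Q)\le\Psi(P)+30\Gamma\omega_k.\tag{11}$$
Let $u$ and $v$ be the excess errors of $P$ and $Q$. We may assume $v>u$. If $v^{\alpha/2}\le\omega_k$, then $\Psi(Q)\le v^{\alpha/2}\le\omega_k$. Otherwise (9) and (10) give
$$v\le u+3w_k(P,Q)\le u+30\Gamma\omega_kv^{\alpha/2},$$
and dividing by $v^{\alpha/2}$ proves (11).

By (11), $\Psi(P_k)\le\Psi_k+30\Gamma\omega_k$ for every $k$. If $k$ is not certified, then $\phi(k)\ge1$, and a second use of (11) gives $\Psi_{\phi(k)}\le\Psi_k+60\Gamma\omega_k$.

Fix $K$. If $K\le\phi(\hat k)$, certification gives $\Psi(P_{\hat k})\le\Psi_K$. Otherwise $\omega_{\hat k}\le\sqrt\Lambda\,\omega_K$. Follow the sequence $K,\phi(K),\dots$ until it first reaches a level at most $\hat k$. The levels visited before that are not certified. Summing over them,
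$$\Psi(P_{\hat k})\le\Psi_K+60\Gamma\sum_k\omega_k+30\Gamma\sqrt\Lambda\,\omega_K .$$
Both $\sum_k\omega_k$ and $\omega_K$ are at most $6\Pi(K)\sqrt{\log(2s)/s}$, which gives the result. ■

### 5.2 Levels of Infinite VC-Dimension

In [1], the programs of a given complexity $R'$ need not form a class of finite VC-dimension. Length without a bound on running time is an example. In that generality, a no-bloat theorem for every distribution is false.

**Proposition 5.2 (A restriction on the levels is needed).** *There is a hierarchy of countable classes, with $L_\infty=L^*$ for all distributions, with the following property. For any tolerance with $\phi(k)\to\infty$, no algorithm both avoids $\phi$-bloat on all distributions and satisfies $L(\hat P_s)\to L^*$ in probability on all distributions.*

**Proof.** Let $\mathcal X=[0,1)\cup\{2,3,\dots\}$. Let $\mathcal F_k$ consist of the functions that vanish at the integers above $k$ and whose restriction to $[0,1)$ is the indicator of a finite union of dyadic intervals.

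Let $\mathcal D$ be the closed set of distributions for which $x$ has density $1/2$ on $[0,1)$, and each integer $j\ge2$ has mass $2^{-j}$ and label $1$. On $\mathcal D$ we have $L_k=L^*+2^{-k}$. Suppose that the algorithm exists, and apply Lemma 4.3.

Take an interval $I\subset[0,1)$ of mass $p\in(0,r)$. Let $\mu_1$ be $\mu_0$ with the labels on $I$ made fair. Consistency forces $|\hat P_s|\to\infty$ in probability under $\mu_1$. So we can fix $s\ge s_0$ such that $2^{-\phi(|\hat P_s|)}<p/4$ with probability at least $1/2$.

We now use the standard no-free-lunch construction [7, Chapter 7]. Cut $I$ into $N$ equal cells, and give them deterministic labels drawn independently and fairly. All the resulting distributions lie in the ball. As $N\to\infty$, the probability that two test cases share a cell tends to zero. Hence the averaged law of the sample tends in total variation to its law under $\mu_1$.

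Given the sample and the output, the labels of the unvisited cells are independent and fair. The error on these cells is a sum of independent terms in $[0,p/N]$, with total mean at least $(N-s)p/(2N)$. By Chebyshev's inequality, the excess error exceeds $p/4$ with probability tending to $1$. For large $N$ and some labelling, the output is therefore bloated with probability above $1/6$, a contradiction. ■

**Remark.** When an optimal program exists, an arbitrary $R'\ge0$ can still be handled without a size limit. Take $R(s)\to0$ with $\sqrt sR(s)/b_s\to\infty$. Minimize $\hat L_s(P)+\tau_{s,|P|}+R(s)R'(P)$ over $\mathcal F$, to within $1/\sqrt s$. On $G_s$, for every $P\in\mathcal F$,
$$L(\hat P_s)+R(s)R'(\hat P_s)\le L(P)+R(s)R'(P)+2\tau_{s,|P|}+1/\sqrt s .$$
This gives consistency, and $\limsup_sR'(\hat P_s)\le R'(P^*)$ almost surely for every optimal $P^*$.

## 6 Conclusion

Consistency without bloat does not require an optimal program. A data-driven size limit, followed by a cumulative parsimony pressure, eventually returns a program that generalizes better than every simpler one. For arithmetic programs the resulting error bound is optimal, and it is polynomially worse than the unconstrained one. For the practitioner, this means that excluding a fixed percentage of superfluous complexity costs only a constant factor in the rate, whereas excluding the last unit costs a power of the sample size.

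The results have three limits. As in [1], the search procedure is idealized, since it must nearly minimize the empirical error at each level. The necessity of the sum is proved for hierarchies with ladders, and other hierarchies may have a lower price. Finally, we do not know whether the dependence on $\Pi(K)$ in Theorem 5.1 is optimal when $\alpha>0$.

## A Classical Results Used in the Proofs

**Theorem A.1 (Uniform deviations; [5, Chapters 6 and 13]).** *There is an absolute constant $C_0$ with the following property. For a class of VC-dimension at most $V$, where $V\ge1$, the variable $Z=n\sup_P|\hat L_n(P)-L(P)|$ satisfies $EZ\le C_0\sqrt{nV}$, and $Ee^{\lambda(Z-EZ)}\le e^{n\lambda^2/8}$ for all $\lambda>0$.*

**Theorem A.2 (Relative deviations; [4, Theorem 5.1]).** *Suppose that a class of events has at most $N$ traces on any $2s$ points. With probability at least $1-2\delta$, all its members satisfy*
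$$|\mu(S)-\hat\mu(S)|\le\omega\sqrt{\max(\mu(S),\hat\mu(S))},\qquad\text{where }\omega=2\sqrt{\log(4N/\delta)/s}.$$
*In particular, $|\sqrt{\mu(S)}-\sqrt{\hat\mu(S)}|\le\omega$.*

**Theorem A.3 (VC-dimension of programs, and Sauer's lemma; [12], [2, Chapter 3 and Theorem 8.4]).** *If $h(c,x)$ is computed by at most $t$ arithmetic operations, conditional jumps and outputs, then $\{h(c,\cdot):c\in\mathbb R^k\}$ has VC-dimension at most $4k(t+2)$. A class of VC-dimension at most $d$ has at most $(n+1)^d$ traces on $n$ points, and at most $(en/d)^d$ if $n\ge d\ge1$.*

**Theorem A.4 (Semialgebraic sets; [8, Chapters 2–4]).** *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ has finite boundary. A semialgebraic set with finite fibres over $\mathbb R^k$ has dimension at most $k$. Projection and closure do not increase dimension. A semialgebraic subset of $\mathbb R^{k+1}$ of dimension at most $k$ is Lebesgue null.*

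**Theorem A.5 (Change of measure; see [17, Chapter 2] and [5, Chapter 4]).** *For distributions $Q,Q'$ and any event $U$,*
$$\|Q-Q'\|\le\sqrt{KL(Q,Q')/2},\qquad KL(Q,Q')\ge Q(U)\log\frac1{Q'(U)}-\log2 .$$

## References

[1] N. M. Amil, N. Bredeche, C. Gagné, S. Gelly, M. Schoenauer, and O. Teytaud. A statistical learning perspective of genetic programming. Manuscript, October 2007, whose numbering we follow. A version appeared in *EuroGP 2009*.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] S. Arlot and P. L. Bartlett. Margin-adaptive model selection in statistical learning. *Bernoulli*, 17(2):687–713, 2011.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

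[6] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22(1):106–117, 1994.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1):36–72, 1964.

[10] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59(2):1115–1128, 2013.

[11] S. Gelly, O. Teytaud, N. Bredeche, and M. Schoenauer. A statistical learning theory approach of bloat. In *GECCO 2005*, pages 1783–1784.

[12] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

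[13] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2593–2656, 2006.

[14] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35(3):454–466, 1990.

[15] M. Nomura, R. Hamano, and I. Ono. On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402, 2026.

[16] S. van der Pas and P. Grünwald. Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statistica Sinica*, 28, 2018.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

[19] Y. Yang. Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, 92(4):937–950, 2005.
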